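# Outward Moves for Five-Part Labeling: A Linear Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

***Abstract*— The five-part model of Liu, Veksler and Samarabandu labels an image with "left", "right", "top", "bottom" and "center" under ordering constraints. Their order-preserving moves can stop arbitrarily far from the optimum, and the best published exact algorithms for the model take $O(N^{1.5})$ time on $N$ pixels. We show that, for non-negative data terms and Potts weights on the 4-connected grid, a labeling within a factor $1+\varepsilon$ of the global minimum can be found deterministically in $O(N\varepsilon^{-1}\log(2/\varepsilon))$ time and $O(N)$ memory. The time is linear for every fixed $\varepsilon$. The main observation is that the energy splits into four side costs, each of which is monotone when the other sides of the center move outward. With recent subcubic min-plus multiplication, the dependence on $1/\varepsilon$ becomes slightly sublinear, and the exact minimum can be found in $O(N^{1.4966})$ time. We also show that any running time $O(N\varepsilon^{-\gamma})$ with $\gamma<1$ yields subcubic triangle detection.**

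***Index Terms*— Energy minimization, ordering constraints, geometric class labeling, approximation scheme, min-plus product.**

## I. Introduction

Many vision tasks assign a label to every pixel by minimizing an energy that combines image evidence with prior knowledge. For the Potts smoothness prior, $\alpha$-expansion returns a labeling within a factor of two of the optimum [2]. Some tasks also restrict the relative positions of labels. In geometric scene labeling [3], for instance, the floor should not appear above the ceiling. The factor of two is lost once such constraints are imposed.

Liu, Veksler and Samarabandu [1] introduced a five-part model with ordering constraints, together with *order-preserving* graph cut moves. They showed that these moves subsume the expansions on the four non-central labels. They also showed that the global minimum can be found in polynomial time, using $O(N)$ minimum cuts for a square image with $N$ pixels. Felzenszwalb and Veksler [4] reduced the time to $O(N^{1.5})$ by dynamic programming for a more general tiered model. Bai *et al.* [5] obtained $O(N^{1.5})$ time with $O(N)$ memory. We know of no faster published algorithm for the model with a proven approximation factor.

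Faster exact optimization faces an obstacle. The problem contains the maximum subarray problem, which is equivalent under subcubic reductions to min-plus matrix multiplication [6], [7]. Alman and Vassilevska Williams [8] recently gave the first truly subcubic min-plus algorithm, but the published exponents remain close to 3.

Our main result is that this obstacle disappears if an arbitrarily small relative error is allowed. For non-negative costs, we find a $(1+\varepsilon)$-approximate labeling in time linear in $N$. The algorithm needs neither minimum cuts nor fast matrix multiplication. Table I gives a comparison. Its last two rows use the min-plus algorithm of [9] and are of theoretical interest only.

TABLE I. Bounds for a square image. The $1+\varepsilon$ rows assume non-negative costs.

| Method | Factor | Time |
|---|---|---|
| Order-preserving moves [1] | unbounded (Sec. III-A) | one minimum cut per move |
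| Enumeration of moves [1] | exact | $O(N)$ minimum cuts |
| Dynamic programming [4], [5] | exact | $O(N^{1.5})$ |
| Theorem 1(a) | $1+\varepsilon$ | $O(N\varepsilon^{-1}\log(2/\varepsilon))$ |
| Theorem 1(b) | $1+\varepsilon$ | $O(N\varepsilon^{-0.999991})$ |
| Theorem 1(c) | exact | $O(N^{1.4966})$ |

Several ingredients come from earlier work. Treating the four corner regions by shortest paths is due to Bai *et al.* [5]. Our exact algorithm is a short combination of that idea with a reduction in the style of Tamaki and Tokuyama [6]. Our outward moves resemble propagation for max-closed constraints [10]. Boneh *et al.* [11] use anchor points and discard dominated sides when searching for frames in two-dimensional strings. We also use the weighted median search of Frederickson and Johnson [12] and the bucketing idea of Matoušek [13].

Sec. II describes the energy and states the theorem. Sec. III defines outward moves and proves their properties. Sec. IV gives the linear time algorithm. Sec. V adds min-plus products, and Sec. VI discusses the dependence on $\varepsilon$.

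## II. The Five-Part Energy

### A. Problem and Main Result

The image has $n$ columns and $m$ rows, and $N=mn$. Pixel $(i,j)$ is the square $[i-1,i]\times[j-1,j]$, with the second coordinate increasing downward. The labels are $L,R,T,B,C$. A labeling is *feasible* if neighbors with different labels occur only in the following pairs:

- left to right: $(L,T),(L,C),(L,B),(T,R),(C,R),(B,R)$;
- top to bottom: $(T,L),(T,C),(T,R),(L,B),(C,B),(R,B)$.

These are the constraints of [1, Table I]. The energy of a feasible labeling $f$ is

$$E(f)=\sum_p D_p(f_p)+\sum_{(p,q):\,f_p\ne f_q} w_{pq},\tag{1}$$

where $(p,q)$ ranges over 4-connected neighbors. Let $E^*$ be its minimum. The model is invariant under reflection and transposition, with the labels renamed accordingly.

All $D_p(\cdot)$ and $w_{pq}$ are finite reals. We charge unit cost for additions, subtractions and comparisons of reals, and we use one division by an integer. The *min-plus product* of matrices $P,Q$ has entries $\min_u(P_{iu}+Q_{uj})$.

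**Theorem 1:** Let $0<\varepsilon\le1$. Let $0<\eta<1$ be a constant such that the min-plus product of two real $k\times k$ matrices can be computed deterministically in $O(k^{3-\eta})$ time. There are deterministic algorithms with the following guarantees.

(a) If all data terms and weights are non-negative, a feasible labeling of energy at most $(1+\varepsilon)E^*$ can be found in $O(N\varepsilon^{-1}\log(2/\varepsilon))$ time and $O(N)$ memory. This part uses no fast min-plus algorithm.

(b) Under the same assumption, such a labeling can be found in $O(N\varepsilon^{-1+\eta^2/5})$ time.

(c) For data terms and weights of any sign, an optimal labeling can be found in $O(N\min(m,n)^{1-\eta})$ time.

Essayag and Zabokritskiy [9, Theorem 1.1] compute the min-plus product of real $k\times k$ matrices deterministically in $O(k^{2.99306273})$ time. We may therefore take $\eta=0.0069$, which gives the exponents in Table I. The data terms used for scene labeling in [1] are negative log probabilities, so they are non-negative.

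### B. Labelings with a Center

A feasible row consists of a run of $L$, then a run of one label from $\{T,C,B\}$, then a run of $R$. Runs may be empty, but $L$ cannot touch $R$. Columns have the transposed form.

For a unit edge $e$ of the grid, let $w(e)$ be the weight of the two pixels it separates, with $w(e)=0$ on the image border. For horizontal $e$, let $\phi_T(e)$ be $w(e)$ plus the sum of $D_p(T)$ over the pixels above $e$ in its column. Define $\phi_B(e)$ in the same way from the pixels below. For vertical $e$, define $\phi_L(e)$ and $\phi_R(e)$ from the pixels to its left and right.

We write $\phi_T(a,b;y)$ for the sum along the horizontal line $y$ from $a$ to $b$, and $\phi_L(x;c,d)$ for the sum along the vertical line $x$ from $c$ to $d$. The same notation applies to $\phi_B$ and $\phi_R$. For a rectangle $\rho$, let $D_C(\rho)$ be the sum of $D_p(C)$ over its pixels.

Let $NW(x,y)$ be the least cost of a path from $(0,0)$ to $(x,y)$ that steps right or down, paying $\phi_T$ for horizontal steps and $\phi_L$ for vertical steps. Define $NE$, $SW$ and $SE$ symmetrically from the other three image corners. The four tables take $O(N)$ time by dynamic programming. With prefix sums, each quantity above is then available in constant time.

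**Proposition 1** (see [5]): If a feasible labeling uses $C$, its $C$ region is a rectangle $\rho=[a,b]\times[c,d]$ with $a<b$ and $c<d$. The least energy of a labeling with center $\rho$ is $E(\rho)=S_T+S_B+S_L+S_R$, where

$$\begin{aligned}
S_T(\rho)&=NW(a,c)+\phi_T(a,b;c)+NE(b,c)+D_C(\rho),\\
S_B(\rho)&=SW(a,d)+\phi_B(a,b;d)+SE(b,d),\\
S_L(\rho)&=\phi_L(a;c,d),\qquad S_R(\rho)=\phi_R(b;c,d).
\end{aligned}\tag{2}$$

A labeling attaining $E(\rho)$ can be built in $O(N)$ time.

*Proof:* If both the row and the column of a pixel contain $C$, its label lies in $\{L,C,R\}\cap\{T,C,B\}$. So the $C$ region is a product of two intervals. The pixels directly above, below, left and right of it must be $T$, $B$, $L$ and $R$. The terms $\phi$ and $D_C$ in (2) count the data terms of these five regions and the boundary of $\rho$.

Consider the corner region $[0,a]\times[0,c]$. Each of its columns contains $L$ lower down, so the region uses only $L$ and $T$. Feasibility says exactly that its $L$ pixels are closed under moving left and down within the region. Such labelings correspond bijectively to monotone paths from $(0,0)$ to $(a,c)$.

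The path pays for each $T$ pixel at the horizontal step below it, and for each $L$ pixel at the vertical step to its right. Its non-border steps are exactly the discontinuities inside the region and on its right and lower boundaries. The best choice therefore costs $NW(a,c)$. The four corners are independent, and their paths are recovered by backtracking. ■

### C. Labelings without a Center

**Proposition 2:** The best feasible labeling that avoids $C$ can be found in $O(N)$ time.

*Proof:* Suppose column $i$ is entirely $T$. The pixels on its two sides form corner regions, so the least energy is

$$NW(i-1,m)+\phi_T(i-1,i;m)+NE(i,m).$$

A column of $B$, a row of $L$ and a row of $R$ are handled symmetrically.

In the remaining case, every column contains $L$ or $R$. Both labels occur, since an $L$ in the last column or an $R$ in the first would fill its row. Hence, for some $0<x<n$, columns $1,\dots,x$ contain $L$ and the others contain $R$. Likewise, for some $0<y<m$, rows $1,\dots,y$ contain $T$ and the others contain $B$. Since $L$ cannot touch $R$ and $T$ cannot touch $B$, the four pixels around the point $(x,y)$ form one of the patterns

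$$\begin{matrix}L&T\\B&R\end{matrix}\qquad\text{or}\qquad\begin{matrix}T&R\\L&B\end{matrix}.$$

In the first pattern, the four labels extend to the border leftward, upward, rightward and downward for $L,T,R,B$, respectively. The other pixels form four independent corner regions. The least energy is

$$\begin{aligned}&NW(x,y-1)+\phi_L(x;y-1,y)+NE(x+1,y)+\phi_T(x,x+1;y)\\
&\quad+SE(x,y+1)+\phi_R(x;y,y+1)+SW(x-1,y)+\phi_B(x-1,x;y).\end{aligned}$$

The second pattern is its mirror image. In total there are $O(N)$ candidates, each evaluated in constant time. ■

It remains to minimize $E(\rho)$ over rectangles. Let $E_C$ denote this minimum. Except in Sec. V-A, all costs are non-negative from now on.

## III. Outward Moves

### A. Motivation

Order-preserving moves have no approximation factor. Take a $3\times3$ image with unit weights, and consider the feasible labeling

$$\begin{matrix}L&T&T\\L&C&R\\B&B&R\end{matrix}.$$

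Give each displayed label data term 0. At the eight outer pixels, give $C$ data term $W>1$. Set all other data terms to $9W$. The displayed labeling has energy 8.

The algorithm of [1] starts from the constant labeling $C$, of energy $8W$. From there, a vertical move produces constant rows and a horizontal move produces constant columns. Any change pays a data term $9W$, so the algorithm stops at $W$ times the displayed energy.

### B. Definition of Outward Moves

An *outward move* shifts one side of the center rectangle outward by one pixel. It may increase the energy. Its usefulness comes from the following property of the side costs (2).

**Proposition 3:** Let $\rho\subseteq\rho'$, and suppose that side $\sigma\in\{L,R,T,B\}$ lies on the same grid line in both rectangles. Then $S_\sigma(\rho)\le S_\sigma(\rho')$.

*Proof:* For $L$ and $R$ this follows from non-negativity. A corner path can be extended horizontally, so for $a'\le a$,

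$$NW(a,c)\le NW(a',c)+\phi_T(a',a;c).\tag{3}$$

The mirror inequality holds for $NE$, and $D_C(\rho)\le D_C(\rho')$. Adding these gives the claim for $T$. The case of $B$ is the same without $D_C$. ■

Inequality (3) is where the Potts form matters. An edge has the same weight whether it separates $T$ from $L$ or $T$ from $C$.

### C. Optimizing with Outward Moves

For rectangles $\rho_0\subseteq\rho_1$, the *family* $[\rho_0,\rho_1]$ consists of all $\rho$ with $\rho_0\subseteq\rho\subseteq\rho_1$. Its *size* $h$ is the width plus the height of $\rho_1$. Given a rule for selecting a side in constant time, Algorithm 1 runs in $O(h)$ time.

> **Algorithm 1:** Outward search
>
> 1. Set $\rho\leftarrow\rho_0$.
> 2. Select a side of $\rho$.
> 3. If moving it outward stays within $\rho_1$, make the move and return to step 2.
> 4. Output the visited rectangle of least energy.

Throughout the paper, $U>0$ is a real bound, $K\ge1$ is an integer, and $\delta=U/K$.

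**Proposition 4:** Let $\rho^*$ be optimal in a family of size $h$.

(a) A rectangle of energy at most $4E(\rho^*)$ can be found in $O(h)$ time.

(b) In $O(hK^3)$ time we can find a rectangle whose energy is at most $E(\rho^*)+3\delta$ whenever $E(\rho^*)\le U$.

*Proof:* For any rule, let $\rho$ be the last visited rectangle contained in $\rho^*$, and let $\sigma$ be the side selected there. Moving $\sigma$ would leave $\rho^*$, so this side lies on the same line in $\rho$ and $\rho^*$. By Proposition 3,

$$S_\sigma(\rho)\le S_\sigma(\rho^*).\tag{4}$$

For (a), always select a side of largest cost. Then $E(\rho)\le4S_\sigma(\rho)\le4E(\rho^*)$.

For (b), run the search once for each assignment of budgets from $\{0,\delta,\dots,K\delta\}$ to the sides $L,R,B$. Select a side that exceeds its budget if there is one, and otherwise select $T$.

Consider the run whose budgets are the three side costs of $\rho^*$, rounded up to multiples of $\delta$. By (4), the side selected at $\rho$ does not exceed a budget, so it is $T$. Thus the other three sides are within budget, and $S_T(\rho)\le S_T(\rho^*)$. ■

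## IV. Computing a Near-Optimal Labeling in Linear Time

### A. Bands

Let $s$ be a power of two. An *$s$-block* is a maximal set of parallel grid lines whose coordinates have the same value of $\lfloor\cdot/s\rfloor$. A rectangle is *$s$-wide* if $a$ and $b$ lie in different $s$-blocks, that is, if $(a,b]$ contains a multiple of $s$.

For $s\le\min(m,n)$, a *band of scale $s$* is a pair $(Y,Y')$ of consecutive $s$-blocks of horizontal lines. Its rectangles are the $s$-wide rectangles with $c\in Y$ and $d\in Y'$. Such a rectangle is *long* if it is $s^2$-wide, and *short* otherwise. We write $y_0$ for the first line of $Y'$.

**Proposition 5:** Every rectangle belongs to a band of the image or of its transpose. The short rectangles of a band of scale $s$ are covered by explicit families of total size $O(n\log 2s)$.

*Proof:* Let $s$ be the largest power of two that has a multiple in each of $(a,b]$ and $(c,d]$. After transposing if necessary, $(c,d]$ contains no multiple of $2s$. It then contains exactly one multiple of $s$, so $c$ and $d$ lie in consecutive $s$-blocks.

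For a short rectangle, let $u$ be the largest power of two with a multiple $x$ in $(a,b]$. Then $s\le u<s^2$ and $x-u\le a<x\le b<x+u$. The rectangle lies in the family with

$$\rho_0=[x-1,x]\times[y_0-1,y_0],\qquad \rho_1=[x-u,\min(n,x+u-1)]\times[\min Y,\max Y'].$$

This family has size $O(u)$. There are at most $n/u$ choices of $x$ for each of the $O(\log 2s)$ values of $u$. ■

We process the bands of the image and of its transpose in the same way. A procedure has *rate* $\tau(s)$ if it takes $O(ns\,\tau(s))$ time on a band of scale $s$. There are at most $m/s$ such bands, so its total time is

$$O\Big(N\sum_s\tau(s)\Big),\tag{5}$$

where $s$ ranges over powers of two up to $\min(m,n)$.

### B. Cap Tables

Fix a band and $\ell\in\{s,s^2\}$. If $\ell>n$ there are no $\ell$-wide rectangles, so assume $\ell\le n$. There are $O(n/\ell)$ $\ell$-blocks of vertical lines. For such a block $X$ with last line $z$, and for $a\in X$, $c\in Y$, $d\in Y'$, put

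$$\begin{aligned}
F(a,c)&=NW(a,c)+\phi_T(a,z;c)+D_C([a,z]\times[c,y_0]),\\
F'(a,d)&=SW(a,d)+\phi_B(a,z;d)+D_C([a,z]\times[y_0,d]),\\
G(a,c)&=\phi_L(a;c,y_0),\qquad G'(a,d)=\phi_L(a;y_0,d).
\end{aligned}$$

Their sum $\Lambda(a,c,d)$ is the cost of a *left cap*. All four terms are non-negative. The term $G$ is non-increasing in $c$, and $G'$ is non-decreasing in $d$. By (3), $F$ and $F'$ are non-increasing in $a$. Hence, for $a\le a'$ in $X$,

$$\Lambda(a',c,d)\le F(a,c)+F'(a,d)+G(a',c)+G'(a',d).\tag{6}$$

Right caps $\bar\Lambda(b,c,d)$ are the mirror images, measured from the first line $\bar z$ of the block $\bar X$ containing $b$. Everything we prove for left caps also holds for right caps. Set

$$H(x,c,d)=\phi_T(0,x;c)+\phi_B(0,x;d)+D_C([0,x]\times[c,d]).$$

If $X$ precedes $\bar X$, then (2) becomes

$$E(\rho)=\Lambda(a,c,d)+\big[H(\bar z,c,d)-H(z,c,d)\big]+\bar\Lambda(b,c,d).\tag{7}$$

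The bracket is non-negative, so each cap costs at most $E(\rho)$.

The *cap table* of $X$ is $\Lambda_X(c,d)=\min_{a\in X}\Lambda(a,c,d)$. An *upper table* is any entrywise upper bound on it, with $\infty$ allowed. An upper table is *accurate* if it is at most $\Lambda_X(c,d)+4\delta$ wherever $\Lambda_X(c,d)\le U$.

**Proposition 6:** Suppose left and right upper tables are given for all $\ell$-blocks. Replace the two caps in (7) by the corresponding table entries, and let $V$ be the minimum over $c,d$ and $X$ preceding $\bar X$. A rectangle of energy at most $V$ can be found in $O(ns^2/\ell+n)$ time.

In particular, if the tables are accurate and the best $\ell$-wide rectangle of the band has energy at most $U$, the additive error is at most $8\delta$.

*Proof:* For each pair $(c,d)$, scan the blocks from left to right, maintaining the minimum of the left entry minus $H(z,c,d)$. This finds $V$ and a pair $(c,d)$ attaining it. For that one pair, compute all exact entries and their minimizers in $O(n)$ time, and repeat the scan. The last claim holds because each cap of the best rectangle costs at most $U$. ■

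**Proposition 7:** An accurate table for an $\ell$-block can be computed in $O(\ell K^2+\ell K\log 2s+s^2K)$ time and $O(\ell K+s^2)$ memory.

*Proof:* For $a\in X$ and $0\le i\le K$, use binary search to find the smallest $c_i(a)\in Y$ with $G(a,c_i(a))\le i\delta$. Likewise find the largest $d_i(a)\in Y'$ with $G'(a,d_i(a))\le i\delta$. Values that do not exist are skipped.

For each $k=0,\dots,2K$ in turn, take an empty array indexed by $Y\times Y'$. For each $a$ and each $i,j$ with $i+j=k$, write $a$ into cell $(c_i(a),d_j(a))$, keeping the largest value in each cell. Two-dimensional running maxima then give, for every $(c,d)$, the largest value $a_k(c,d)$ written in a cell $(c',d')$ with $c'\le c$ and $d'\ge d$. Output $\min_k\Lambda(a_k(c,d),c,d)$. This is an upper table, computed within the stated bounds.

Suppose $a$ attains $\Lambda_X(c,d)\le U$. Let $i=\lceil G(a,c)/\delta\rceil$, $j=\lceil G'(a,d)/\delta\rceil$ and $a'=a_{i+j}(c,d)$. Then $a'\ge a$ and

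$$G(a',c)+G'(a',d)\le(i+j)\delta\le G(a,c)+G'(a,d)+2\delta.$$

By (6), the error is at most $2\delta$. ■

### C. A Factor of Five

To choose $U$ we need a constant factor estimate of $E_C$. Its cost must not depend on the range of the input values.

**Proposition 8:** A rectangle of energy at most $5E_C$ can be found in $O(N)$ time and memory.

*Proof:* We approximate the optimum of each band within a factor of five in $O(n\log^2 2s)$ time. This is rate $(\log^2 2s)/s$, so the sum in (5) is bounded. Short rectangles are handled by Propositions 4(a) and 5. For long rectangles take $\ell=s^2\le n$, and let $e$ be their least energy.

*A threshold test.* For $\theta\ge0$, define the *$\theta$-table* of $X$ as follows. Its entry at $(c,d)$ is $\Lambda(a',c,d)$, where $a'$ is the last line of $X$ with $G(a',c)\le\theta$ and $G'(a',d)\le\theta$. The entry is $\infty$ if there is no such line. By (6), if a line $a$ satisfies both inequalities, the entry is at most $\Lambda(a,c,d)+2\theta$.

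This table needs two binary searches per line and one array of running maxima, as in Proposition 7. So we can build all left and right $\theta$-tables and apply Proposition 6 in $O(n\log 2s)$ time. If $e\le\theta$, this test returns a rectangle of energy at most $e+4\theta\le5\theta$.

*Searching for the threshold.* Call the values of $G$, $G'$ and their two mirror images *keys*. They form $4(n+1)$ sorted lists of length at most $s$, and any key can be read in constant time. We maintain numbers $\alpha\le e$ and $\beta$, initially $0$ and $\infty$. A key is *active* if it lies strictly between $\alpha$ and $\beta$.

While more than $n/s^2$ keys are active, do the following. Find the active part of each list by binary search and take its median. Let $\theta$ be the weighted median of these medians, with weights equal to the numbers of active keys. It can be found in $O(n)$ time [12]. Run the test at $\theta$. If it returns energy at most $5\theta$, keep that rectangle and set $\beta=\theta$. Otherwise $e>\theta$, and we set $\alpha=\theta$.

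At least a quarter of the active keys are at most $\theta$, and at least a quarter are at least $\theta$. Each round therefore removes a quarter of them. There are at most $8ns$ keys initially, so there are $O(\log 2s)$ rounds.

*The last step.* Build the $\alpha$-tables. For each line that still has an active key, lower the entries of its block's tables to that line's exact cap costs wherever these are smaller. This takes $O(s^2)$ time per line and $O(n)$ in total. Apply Proposition 6 once more.

If $e\ge\beta$, we have already kept a rectangle of energy at most $5\beta\le5e$. If $e<\beta$, the four keys of an optimal long rectangle are below $\beta$. For each of its vertical sides, either the line has an active key and was included exactly, or both relevant keys are at most $\alpha$. The last step thus returns energy at most $e+4\alpha\le5e$.

The tables of one band occupy $O(n)$ memory, so $O(N)$ memory suffices. ■

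### D. Proof of Theorem 1(a)

Let $U$ be the energy found by Proposition 8, so that $E_C\le U\le5E_C$. If $U=0$, we are done. Otherwise set $K=\lceil40/\varepsilon\rceil$, which gives $8\delta\le\varepsilon E_C$. Process each band according to its scale.

1. If $s\le K$, take $\ell=s$, compute each cap table directly in $O(s^3)$ time, and apply Proposition 6. The rate is $s$.
2. If $K<s\le K^3$, take $\ell=s$ and apply Propositions 7 and 6. Each table costs $O(s^2K)$, so the rate is $K$.
3. If $s>K^3$, treat the short rectangles by Propositions 4(b) and 5. Treat the long ones by Propositions 7 and 6 with $\ell=s^2$. The time per band is $O(nK^3\log 2s)$, so the rate is $K^3(\log 2s)/s$.

By Proposition 5, some band contains an optimal rectangle. For that band we obtain energy at most $E_C+8\delta\le(1+\varepsilon)E_C$. We take the best rectangle found, build its labeling by Proposition 1, and compare it with the labeling from Proposition 2.

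The rates in the three ranges sum to $O(K)$, $O(K\log K)$ and $O(\log K)$. By (5), the time is $O(NK\log K)$.

The tables of one band take $O(ns)=O(N)$ memory. Whenever Proposition 7 is used, we have $\ell\le n$ and $K<s\le m$, so its working memory is also $O(N)$. ■

## V. Using Min-Plus Products

### A. Exact Optimization

*Proof of Theorem 1(c):* Propositions 1 and 2, the first claim of Proposition 5, identity (7) and the scan in Proposition 6 do not use the signs of the costs. Take $\ell=s$ in every band. The table

$$\Lambda_X(c,d)=\min_{a\in X}\big[(F+G)(a,c)+(F'+G')(a,d)\big]$$

is a min-plus product of matrices of order at most $s$. Incomplete blocks can be padded by repeating a line. Each table costs $O(s^{3-\eta})$, so the rate is $s^{1-\eta}$. The claim follows from (5). ■

### B. Approximate Optimization

A full min-plus product is too expensive when $s$ is much larger than $K$. The next proposition uses monotonicity to replace it by small products.

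**Proposition 9:** If $K\le s\le K^3$, an accurate table for an $s$-block can be computed in $O(s^2K(K/s)^{\eta/5})$ time.

*Proof:* Round $F,F',G,G'$ up to multiples of $\delta$, replace values above $U$ by $\infty$, and measure in units of $\delta$. Each function now takes values in $\{0,\dots,K,\infty\}$ and keeps its monotonicity. Rounding takes $O(s^2)$ time, by merging each monotone list with the thresholds. It suffices to minimize the sum of the rounded functions exactly, for every $(c,d)$.

Put $g=\lceil(s/K)^{2/5}\rceil\le K$. Cut $Y$ and $Y'$ into $O(s/g)$ groups of at most $g$ consecutive lines. A line $a$ is *steady* on a group $Z\subseteq Y$ if $G(a,\cdot)$ is constant on $Z$. Define steadiness on a group $Z'\subseteq Y'$ using $G'$.

By monotonicity, each $a$ is unsteady on at most $K+1$ groups of each kind. Hence there are $O(sK^2)$ triples $(a,Z,Z')$ with $a$ unsteady on both groups. We evaluate these directly in $O(sK^2g^2)$ time. By symmetry, it remains to handle, for each $Z'$, the lines that are steady on $Z'$. Write $G'(a)$ for the constant value.

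*Reduction to weighted items.* For $c\in Y$ and $0\le k\le2K$, let $a_k(c)$ be the last steady line with $G(a,c)+G'(a)\le k$. To compute these lines, let $c_i(a)$ be the smallest $c$ with $G(a,c)\le i$. Write each steady $a$ with finite $G'(a)$ into the cells $(c_i(a),\,i+G'(a))$ for $0\le i\le K$, and take running maxima. This costs $O(sK)$ per group $Z'$, and $O(s^2K/g)$ overall.

For each $k$, give $c$ an item at position $a_k(c)$ with weight $k+F(a_k(c),c)$. For each $0\le j\le K$, give $d\in Z'$ an item of weight $j$ at the first position $a$ with $F'(a,d)\le j$. Items that are undefined or have infinite weight are omitted. Call an item of $c$ and an item of $d$ *compatible* if the position of the second is at most that of the first.

The minimum over steady lines equals the least total weight of a compatible pair. Indeed, the weight of a compatible pair is at least the rounded sum at $a_k(c)$, because $F'$ is non-increasing. Conversely, for a steady $a$ with finite sum, take $k=G(a,c)+G'(a)$ and $j=F'(a,d)$. These items are compatible. Their total weight is at most the sum at $a$, because $F$ is non-increasing.

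*Finding the best pairs.* Fix $Z$ and $Z'$. They have $O(gK)$ items, already sorted by position for each line. Merge them in $O(gK\log 2g)$ time, placing items of $Z'$ first in case of ties. Put $r=g^{\eta/2}$, and cut the list into $O(Kr)$ chunks of $O(g/r)$ items. Pairs within a chunk are checked directly, in $O(Kg^2/r)$ total time.

For the other pairs, let $P_{cu}$ be the least weight of an item of $c$ in chunk $u$. Let $Q_{ud}$ be the least weight of an item of $d$ in an earlier chunk. These matrices take $O(gKr)$ time to build, and their min-plus product accounts for all remaining pairs. Since compatible pairs weigh at most $4K$, we may represent $\infty$ by $4K+1$.

As $Kr\ge g$, the product splits into $O(Kr/g)$ products of order $g$, costing $O(Krg^{2-\eta})$. Each pair of groups therefore costs $O(Kg^{2-\eta/2})$. The total time is

$$O\big(s^2Kg^{-\eta/2}+sK^2g^2\big)=O\big(s^2K(K/s)^{\eta/5}\big).\qquad■$$

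*Proof of Theorem 1(b):* Follow Sec. IV-D, with two changes. For $s\le K^{1+\eta}$, use the exact tables of Sec. V-A. Their rates sum to $O(K^{1-\eta^2})$. For $K^{1+\eta}<s\le K^3$, use Proposition 9. The rates $K(K/s)^{\eta/5}$ decrease geometrically and sum to $O(K^{1-\eta^2/5})$. Larger scales contribute $O(\log K)$ as before, and (5) gives the bound. ■

## VI. The Dependence on the Accuracy

**Proposition 10:** Suppose that, for all non-negative instances and all $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximate labeling can be found in $O(N\varepsilon^{-\gamma})$ time, where $\gamma\ge0$. Then a triangle in a graph with $k$ vertices can be detected in $O(k^{2+\gamma})$ time.

*Proof:* Take $m=n=2k+5$. To *force* a label at a pixel, give it data term 0 and give the other labels data term $8n$. Force $C$ at the central pixel. Force $T,B,L,R$ along the top, bottom, left and right borders, except at the four corner pixels. All other data terms are zero.

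Identify each of $I=\{2,\dots,k+1\}$ and $J=\{k+4,\dots,2k+3\}$ with the vertex set. Define $\psi$ on grid points as follows:

- on $I\times I$, $J\times I$ and $J\times J$, let $\psi=1$ if the two vertices are adjacent;
- on $I\times J$, let $\psi=1$ if the two vertices are equal;
- in all other cases, let $\psi=0$.

Give each non-border unit edge $uv$ the weight $2+\psi(v)-\psi(u)\in\{1,2,3\}$, where $v$ is the endpoint nearer the image center. In case of a tie both values of $\psi$ are zero.

A labeling that respects the forced pixels has a center with $1\le a,c\le k+2$ and $k+3\le b,d\le n-1$, and every such center is attainable. Its upper left corner path passes through $(1,1)$. The weights telescope, so this path costs $2(a+c-1)+\psi(a,c)$. The top side of the center costs $2(b-a)-\psi(a,c)-\psi(b,c)$. Summing over the four paths and four sides gives

$$E=8n-8-\psi(a,c)-\psi(b,c)-\psi(b,d)-\psi(a,d).$$

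All four values of $\psi$ can equal 1 exactly when the graph has a triangle. Any other labeling costs at least $8n$. Thus $E^*=8n-12$ if there is a triangle, and $E^*\ge8n-11$ otherwise. Accuracy $\varepsilon=1/(8n)$ distinguishes the two cases. ■

The fastest combinatorial triangle detection algorithm we know of takes $k^3/2^{\Omega(\sqrt{\log k})}$ time [14]. A combinatorial algorithm that lowered the exponent of $1/\varepsilon$ in Theorem 1(a) would therefore be a breakthrough for that problem. Part (b) is consistent with this, since it relies on fast min-plus multiplication.

## VII. Conclusions

With non-negative costs, the five-part energy can be minimized to any fixed relative accuracy in time proportional to the number of pixels. This gives a guarantee that order-preserving moves lack, with a lower asymptotic running time than the exact algorithms.

The approximation results depend on non-negativity and on the Potts form of the weights. They do not cover the shape priors of [1], which use negative weights or non-rectangular centers, or general tiered labelings. Our analysis is theoretical, and we report no experiments. Extending outward moves to centers with curved sides is a natural next step.
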